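\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Cr}{C_{\mathrm{ref}}}
\newcommand{\wto}{\rightharpoonup}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diver}{div}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title[Donors turn into acceptors]{Donors turn into acceptors: the semi-classical limit of dose-penalized design for the quantum drift-diffusion model}
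\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study optimal doping design for the three-dimensional stationary quantum drift-diffusion model with Boltzmann statistics, when only donors may be implanted and the price of a design is its total dose. The semi-classical limit turns out not to be the classical design problem. At any applied voltage, a point donor of charge $Z$ acts in the limit as a point \emph{acceptor} of charge $(t_c-1)Z$, where $t_c\approx1.21$ is the maximal ionization of the Hartree atom. In thermal equilibrium we determine the $\Gamma$--limit over all donor profiles. It is a classical design problem with dopants of both signs, in which donors cost $1$ and acceptors cost $1/\kappa$, where $\kappa$ is the supremum of the relative excess charge of Hartree molecules. Minima and minimizers converge to those of this new problem. As an application, a single strong donor switches off a device that no amount of donors can switch off classically.
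\end{abstract}

\maketitle

\section{Introduction}

The behaviour of a semiconductor device is set by the impurities implanted into it. Donors raise the electron density and acceptors lower it, and designing a device means deciding where to put them. For small devices, the classical drift-diffusion model is often corrected by the Bohm potential $\e^2\Delta\sqrt n/\sqrt n$, where $n$ is the electron density and $\e$ the scaled Planck constant. This gives the quantum drift-diffusion (QDD) model \cite{AI}. One of its uses is the simulation of individual dopant atoms, at which the classical model traps a grid-dependent amount of charge \cite{Asenov,Schwarz}.

Existence of stationary solutions and the limit $\e\to0$ for a fixed bounded doping profile go back to Ben Abdallah and Unterreiter \cite{AU}, see also \cite{PU}. Pinnau, Rau, Schneider and Tse \cite{PRST} studied this limit for the optimal design problem by means of $\Gamma$--convergence. They concluded that for small $\e$ one may as well optimize the classical model. The quasi-neutral limit is treated in the same spirit in \cite{PTT}. In both works the doping profile is penalized in $H^1$, which excludes any concentration of the dopants.

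The quantity that an implantation actually consumes is the \emph{dose}, that is, the integral of the implanted profile. We ask what becomes of the semi-classical limit if the dose is the price of a design. We work in three dimensions, allow only donors, and take the logarithmic enthalpy used in the simulations of \cite{PRST}.

The answer is that acceptors appear, although none are implanted. Let $t_cZ$ be the largest charge that a nucleus of charge $Z$ binds in Hartree theory. It is known that $1<t_c<1.5211$ \cite{BBL,Lieb81,BT}, and numerically $t_c\approx1.21$ \cite{Baum}. We prove that, at any voltage, the doping $Z\delta_a$ is replaced by $-(t_c-1)Z\delta_a$ as $\e\to0$. In thermal equilibrium we prove that the dose $\Gamma$--converges to
\[
 \|\mu^+\|+\kappa^{-1}\|\mu^-\|,
\]
where $\mu$ is the signed doping of the limiting classical state and $\kappa\in[t_c-1,1]$ is a universal constant.

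This should be compared with the classical model, where a donor profile shrinking to a point is screened exactly and disappears. That is an instance of the theory of reduced measures \cite{BMP}, and it never produces a change of sign. Overscreening by bosons is well known in atomic physics \cite{BL83}, and density functionals in the whole space with fixed nuclei and a vanishing kinetic term are studied in \cite{BBCD}. To our knowledge, neither the change of sign in the QDD model nor its consequences for design have been noticed before.

The main difficulty is the liminf-inequality. Donors of bounded dose may concentrate on any set and on many scales at once, and the maximum principle does not compare quantum states with different dopings. We first bound the concentrated electrons by those of a Hartree problem, and then localize the definition of $\kappa$. Two tools are borrowed: the auxiliary function of Benguria and Lieb \cite{BL85}, and the averaging over cuts of Frank, Killip and Nam \cite{FKN}.

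Section~\ref{sec:state} introduces the state system and the Hartree problem, and Section~\ref{sec:opt} the design problem. The two main theorems are in Section~\ref{sec:gamma}. Section~\ref{sec:min} deals with minima and minimizers, Section~\ref{sec:leak} with the leakage current, and Section~\ref{sec:concl} concludes. The technical lemmata are proved in the Appendices.

\section{State System}\label{sec:state}

\begin{assumption}
\begin{enumerate}
\item $\Omega\subset\rr^3$ is a bounded Lipschitz domain, $\Gamma_D\subset\partial\Omega$ is closed with positive surface measure, and $\Gamma_N=\partial\Omega\setminus\Gamma_D$.
\item $\rho_D,V_D,\Cr\in H^1(\Omega)\cap L^\infty(\Omega)$, $\inf\rho_D>0$, and $S_D\in W^{1,\infty}(\Omega)$.
\item The implantation window $K\subset\Omega$ is compact and convex, with non-empty interior.
\end{enumerate}
\end{assumption}

No compatibility of the boundary data is required. We write $\M(K)$ for the finite signed measures on $K$, $\M_+(K)$ for the nonnegative ones, and $\|\cdot\|$ for the total variation. The control is the added donor profile $c\in\M_+(K)$, and $\|c\|$ is its dose. With $n=\rho^2$, the QDD equations read
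\begin{subequations}\label{QDD}
\begin{align}
-\e^2\Delta\rho+\rho(\log n+V-S)&=0,\label{eq:rho}\\
-\Delta V&=n-\Cr-c,\\
\diver(n\nabla S)&=0,\label{eq:S}
\end{align}
\end{subequations}
with $(\rho,V,S)=(\rho_D,V_D,S_D)$ on $\Gamma_D$ and homogeneous Neumann conditions on $\Gamma_N$. The Debye length has been set to one by a dilation, which multiplies $\e$ and the dose by constants. Throughout,
\[
 0<\e\le\tfrac12,\qquad L=\log\e^{-2},\qquad G(x)=\frac1{4\pi|x|},\qquad \tau(t)=\min\{1,t_+\}.
\]

Let $H_D$ be the closure of $C_c^\infty(\Omega\cup\Gamma_N)$ in $H^1(\Omega)$. Let $\G\colon L^2(\Omega)\to H_D\cap L^\infty(\Omega)$ be the inverse of $-\Delta$ with homogeneous mixed boundary conditions. By duality, $\G$ extends to a bounded, order preserving map from finite measures on $\Omega$ to $L^2(\Omega)$. If $\mu$ is supported in a compact set $F\subset\Omega$, then $|\G\mu-G*\mu|\le C_F\|\mu\|$, as one sees by cutting off $G*\mu$ away from $F$. In particular, $\G$ maps bounded subsets of $\M(K)$ to bounded subsets of $L^q(\Omega)$ for $q<3$. Let $V_e\in V_D+H_D$ be the harmonic function with the boundary conditions of $V$.

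A \emph{state} for $c$ is a triple $(\rho,V,S)$ in which $\rho\in\rho_D+H_D$ and $S\in S_D+H_D$ are bounded, $\inf\rho>0$, equations \eqref{eq:rho} and \eqref{eq:S} hold weakly, and
\[
 V=V_e+\G(n-\Cr-c).
\]
Every state satisfies $|S|\le\|S_D\|_\infty$. Moreover, for bounded $\phi\in H^1(\Omega)$ with compact support,
\begin{equation}\label{eq:a}
 \mathfrak a[\phi]:=\int\e^2|\nabla\phi|^2+(\log n+V-S)\phi^2=\e^2\int n|\nabla(\phi/\rho)|^2\ge0 .
\end{equation}

\subsection{Preliminary results}
Constants $C$ may depend on the data and on a bound $M$ for the dose, but not on $\e$ or $c$. The following estimates are proved in Appendix~\ref{app:A}.

\begin{lemma}\label{lem:apriori}
Every state with $\|c\|\le M$ satisfies:
\begin{enumerate}
\item[(a)] $\e\rho+|V|\le C(1+\G c)$ and $n\ge e^{-C-\G c}$;
\item[(b)] $\int n\le C$, and $\int_{\{\dist(\cdot,\supp c)>\delta\}}(\rho-C_\delta)_+^2\le C_\delta\e^2$ for every $\delta>0$;
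\item[(c)] $\log n\le CL$;
\item[(d)] $\e^2\int_{F\cap\{\e\rho<B\}}|\nabla\rho|^2\le C_FBL$ for all $B\ge1$ and compact $F\subset\Omega$.
\end{enumerate}
\end{lemma}

\begin{proposition}\label{prop:exist}
Fix $\e$. If $c_j\wto c$ in $\M_+(K)$, then any states for $c_j$ converge along a subsequence to a state for $c$, with $\rho_j,S_j$ converging weakly in $H^1(\Omega)$ and $V_j$ strongly in $L^2(\Omega)$. Every $c\in\M_+(K)$ has a state.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:apriori}(c) the $n_j$ are uniformly bounded. Hence the $V_j$ are uniformly bounded above, and relatively compact in $L^2(\Omega)$. The minimum principle for \eqref{eq:rho} bounds $\rho_j$ away from zero. Testing with $\rho_j-\rho_D$ and $S_j-S_D$ gives bounds in $H^1(\Omega)$, and we can pass to the limit. For smooth $c$ a state exists by \cite{AU,PU}, and smooth profiles are weakly-$*$ dense in $\M_+(K)$.
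\end{proof}

Concentrated electrons will be described by Hartree theory. Let $D(\mu,\nu)=\iint G(x-y)\,d\mu(x)\,d\nu(y)$. For a finite, compactly supported measure $c\ge0$ and $T\ge0$, set
\begin{equation}\label{eq:hartree}
 E(c,T)=\inf_{u\in H^1(\rr^3)}\Big\{\int\big(\e^2|\nabla u|^2+Tu^2\big)+\frac12D(u^2,u^2)-D(c,u^2)\Big\}.
\end{equation}
Here any $\e>0$ is allowed. The next lemma is essentially known \cite{BBL,Lieb81,Lieb84,BL85}. We prove it for general measures in Appendix~\ref{app:B}.

\begin{lemma}\label{lem:hartree}
\begin{enumerate}
\item[(a)] Problem \eqref{eq:hartree} has a unique minimizer $u\ge0$. Put $m=u^2$ and $W=G*(m-c)$. Among nonnegative functions in $H^1(\rr^3)$, the minimizer is characterized by the property that $-\e^2\Delta+W+T$ is nonnegative and annihilates $u$.
\item[(b)] $|W|\le G*c$. Hence $G*m\le2G*c$ and $\int m\le2\|c\|$.
\item[(c)] If $T=0$ and $c\ne0$, then $\int m>\|c\|$.
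\end{enumerate}
\end{lemma}

We call $m$ the \emph{Hartree density} of $(\e,c,T)$. Let $N(\gamma)$ be the mass of the Hartree density of $(1,\gamma,0)$, and define
\[
 t_c=N(\delta_0),\qquad \kappa=\sup_{\gamma\ne0}\frac{N(\gamma)}{\|\gamma\|}-1,
\]
where $\gamma$ runs through the finite, compactly supported, nonnegative measures on $\rr^3$. Lemma~\ref{lem:hartree} gives $0<t_c-1\le\kappa\le1$.

Denote by $\gamma^{a,r}$ the image of $\gamma$ under $y\mapsto a+ry$. The substitution $u(x)=\e^{-3}v((x-a)/\e^2)$ shows that the Hartree density of $(\e,\gamma^{a,\e^2},0)$ has mass $N(\gamma)$. The substitution $v\mapsto z^2v(z\,\cdot)$ shows that
\begin{equation}\label{eq:scaling}
 N(z\gamma^{0,1/z})=zN(\gamma)\quad\text{for }z>0,\qquad\text{in particular}\quad N(Z\delta_0)=t_cZ .
\end{equation}

\section{Optimization Problem}\label{sec:opt}

We pose the design problem in thermal equilibrium, $S_D=0$. Then $S=0$, and a state is a point $(\rho,V)$ of
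\[
 X=L^1(\Omega)\times L^2(\Omega).
\]

\begin{assumption}
The functional $J\colon X\to[0,\infty)$ is continuous, and $\alpha>0$.
\end{assumption}

\begin{example}
The tracking functionals $\|\rho-\rho_d\|_{L^1}$ and $\|V-V_d\|_{L^2}^2$ are admissible.
\end{example}

\begin{problem}\label{prob}
Minimize $J(\rho,V)+\alpha\|c\|$ over all $c\in\M_+(K)$ and all states $(\rho,V)$ for $c$.
\end{problem}

\begin{proposition}
Problem~\ref{prob} has a solution for every $\e$.
\end{proposition}

\begin{proof}
A minimizing sequence has bounded dose. Extract a weakly-$*$ convergent subsequence and apply Proposition~\ref{prop:exist}.
\end{proof}

\section{$\Gamma$--Convergence for the Semi-classical Limit}\label{sec:gamma}

A state determines its control, so we may regard the dose as a functional on $X$:
\[
 \D_\e(\rho,V)=\begin{cases}\|c\|&\text{if $(\rho,V)$ is a state for some }c\in\M_+(K),\\+\infty&\text{otherwise.}\end{cases}
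\]
We call $(\rho,V)\in X$ a \emph{classical state} for the signed measure $\mu\in\M(K)$ if
\[
 \rho=e^{-V/2}\in L^2(\Omega),\qquad V=V_e+\G(\rho^2-\Cr-\mu),
\]
and we set
\[
 \D_*(\rho,V)=\begin{cases}\|\mu^+\|+\kappa^{-1}\|\mu^-\|&\text{if $(\rho,V)$ is a classical state for }\mu\in\M(K),\\+\infty&\text{otherwise.}\end{cases}
\]
Putting $\e=0$ in Problem~\ref{prob} would instead give the value $+\infty$ whenever $\mu^-\neq0$.

\begin{theorem}\label{thm:gamma}
Let $S_D=0$. Then $\D_\e$ $\Gamma$--converges to $\D_*$ in $X$ as $\e\to0$.
\end{theorem}

The acceptors are produced by the following result, which holds at any voltage.

\begin{theorem}\label{thm:inversion}
Let $S_D$ be arbitrary. Let $a_1,\dots,a_l$ be distinct interior points of $K$, let $\gamma_1,\dots,\gamma_l$ be nonzero, finite, compactly supported, nonnegative measures, and put
\[
 c_\e=\sum_i\gamma_i^{a_i,\e^2},\qquad q_i=N(\gamma_i)-\|\gamma_i\|>0 .
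\]
Every sequence of states for $c_\e$, with $\e\to0$, has a subsequence along which $(\rho_\e,V_\e)\to(\rho,V)$ in $X$, $S_\e\to S$ a.e., and $n_\e\wto n+\sum_iN(\gamma_i)\delta_{a_i}$, where $n=\rho^2$. The limit solves the classical drift-diffusion system with doping $\Cr-\sum_iq_i\delta_{a_i}$:
\begin{gather*}
 n=e^{S-V},\qquad V=V_e+\G\Big(n-\Cr+\sum_iq_i\delta_{a_i}\Big),\\
 \int n\nabla S\cdot\nabla\phi=0\quad\text{for all }\phi\in H_D .
\end{gather*}
Here $n$ and $S$ are bounded and $\rho\nabla S\in L^2(\Omega)$. Away from the points $a_i$ we have $n_\e\to n$ in $L^1$, $S_\e\wto S$ in $H^1$, and $n_\e\nabla S_\e\wto n\nabla S$ in $L^1$.

In particular, the fixed doping $\sum_iZ_i\delta_{a_i}$ turns into $-(t_c-1)\sum_iZ_i\delta_{a_i}$.
\end{theorem}

The proofs rest on three lemmata. The first isolates the concentrated part $\beta$ of the electron density.

\begin{lemma}\label{lem:compact}
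Consider a sequence of states with $\e\to0$, $\|c_\e\|\le M$ and $S_\e\to S$ a.e. Along a subsequence, $(\rho_\e,V_\e)\to(\rho,V)$ in $X$ and a.e., and there are $\nu,\beta\in\M_+(K)$ such that $c_\e\wto\nu$ and $n_\e\wto\rho^2+\beta$ against bounded continuous functions on $\Omega$. Moreover,
\[
 \rho^2=e^{S-V},\qquad V=V_e+\G\big(\rho^2-\Cr-(\nu-\beta)\big).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:apriori}, $V_\e$ is bounded in $L^{5/2}$ and $\Delta V_\e$ is bounded as a measure. So we may assume $V_\e\to V$ and $\rho_\e\wto\rho$ in $L^2(\Omega)$. The functions $\rho_\e\log\rho_\e^2$ are bounded in $L^{3/2}$, and by \eqref{eq:rho} they converge weakly to $\rho(S-V)$. Convexity gives $\rho\log\rho^2\le\rho(S-V)$.

Next insert $\log n_\e\le2\log t+2\rho_\e/t-2$ into \eqref{eq:a}, with a fixed smooth $\phi$. In the limit we get $S-V\le2\log t+2\rho/t-2$ a.e., for all rational $t>0$. Hence $\rho>0$ and $S-V\le\log\rho^2$, so that equality holds. Thus $\int\rho_\e\log\rho_\e^2\to\int\rho\log\rho^2$, and strict convexity implies $\rho_\e\to\rho$ in $L^1(\Omega)$ \cite{Vis}.

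By Lemma~\ref{lem:apriori}(b), $n_\e$ is bounded in $L^1$ and equi-integrable away from $K$. Together with Fatou's lemma this yields $\beta$. The formula for $V$ follows by duality, because $\G f$ is bounded and continuous in $\Omega$ for $f\in L^2(\Omega)$.
\end{proof}

The second lemma says that the enthalpy, the boundary and the current cannot increase the concentrated charge beyond its value in Hartree theory. It is proved in Appendix~\ref{app:C}.

\begin{lemma}\label{lem:compare}
In the situation of Lemma~\ref{lem:compact}, let $\omega\subset\Omega$ be open, let $T\ge0$, and let $m_\e$ be the Hartree density of $(\e,c_\e|_\omega,T)$. Then
\[
 \int\zeta^2\,d\beta\le\liminf_{\e\to0}\int\zeta^2m_\e\qquad\text{for all }\zeta\in C_c^\infty(\omega;[0,1]).
\]
\end{lemma}

The third shows that the bound defining $\kappa$ holds locally. It is proved in Appendix~\ref{app:B}.

\begin{lemma}\label{lem:local}
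Let $m$ be the Hartree density of $(\e,c,T)$ with $T>0$ and $\|c\|\le M$. For every Lipschitz function $\phi\colon\rr^3\to[0,1]$,
\[
 \int\phi\,m\le(1+\kappa)\int\phi\,dc+C(T^{-1}+\e^2),
\]
where $C$ depends only on $M$ and the Lipschitz constant of $\phi$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:inversion}]
Dirichlet's principle and Lemma~\ref{lem:apriori}(b) give
\[
 \int n_\e|\nabla S_\e|^2\le\int n_\e|\nabla S_D|^2\le C .
\]
Away from the $a_i$, the density $n_\e$ is uniformly positive by Lemma~\ref{lem:apriori}(a), so $S_\e$ is bounded in $H^1$ there. Hence $S_\e\to S$ a.e.\ along a subsequence, and Lemma~\ref{lem:compact} applies. By Lemma~\ref{lem:apriori}(b), $\rho_\e\to\rho$ in $L^2$ away from the $a_i$, and $\beta$ is carried by these points.

Fix $i$ and drop it from the notation. Let $\omega$ be a small ball centred at $a$. Lemma~\ref{lem:compare} with $T=0$ gives $\beta(\{a\})\le N(\gamma)$. For the converse, put
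\[
 v_\e(y)=\e^3(\rho_\e\mathbf 1_\omega)(a+\e^2y),\qquad W_\e(y)=\e^2V_\e(a+\e^2y).
\]
The function $V_\e-G*((n_\e-c_\e)|_\omega)$ is bounded in $L^1(\omega)$ and has Laplacian $\Cr$ there. It is therefore uniformly bounded near $a$. Using also Lemma~\ref{lem:apriori}(a), we have on bounded sets
\begin{gather*}
 W_\e=G*(v_\e^2-\gamma)+O(\e^2),\qquad v_\e+|W_\e|\le C(\e^2+G*\gamma),\\
 -\Delta v_\e+W_\e v_\e=-\e^2v_\e\big(\log v_\e^2+3L+O(1)\big)\to0\quad\text{in }L^1 .
\end{gather*}
Thus $\Delta v_\e$ is bounded in $L^1_{\rm loc}$. Along a subsequence $v_\e\to v$ a.e., and by domination in $L^2_{\rm loc}$. Since $\int v_\e^2\le C$, the region $|y|>R$ contributes only $O(1/R)$ to $G*v_\e^2$ on a fixed ball. Hence $W_\e\to W:=G*(v^2-\gamma)$ in $L^2_{\rm loc}$, and $-\Delta v+Wv=0$.

Now $|Wv|\le C(G*\gamma)^2\in L^{6/5}_{\rm loc}$, $W$ is bounded at infinity, and $v\in L^2(\rr^3)$. Therefore $v\in H^1(\rr^3)$. Rescaling \eqref{eq:a} and using $\e^2\log n_\e\le C\e^2L\to0$, we obtain $-\Delta+W\ge0$. By Lemma~\ref{lem:hartree}(a), $v^2$ is the Hartree density of $(1,\gamma,0)$. Consequently $\beta(\{a\})\ge\int v^2=N(\gamma)$.

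This proves the formulas for $n$ and $V$. As $q_i>0$, the potential $V$ is bounded below, so $n$ is bounded. Away from the $a_i$ we have $\rho_\e\nabla S_\e\wto\rho\nabla S$ in $L^2$, and hence $n_\e\nabla S_\e\wto n\nabla S$ in $L^1$. The continuity equation follows for smooth test functions that vanish near the $a_i$. These are dense in $H_D$, because points have zero capacity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gamma}]
\emph{The liminf-inequality.} Let $(\rho_\e,V_\e)\to(\rho,V)$ in $X$. We may assume that $\D_\e(\rho_\e,V_\e)=\|c_\e\|$ has a finite limit. By Lemma~\ref{lem:compact}, this limit is $\|\nu\|$, and $(\rho,V)$ is a classical state for $\mu=\nu-\beta$. Apply Lemma~\ref{lem:compare} with $\omega=\Omega$ and Lemma~\ref{lem:local} with $\phi=\zeta^2$, and let $T\to\infty$. We obtain
\[
 0\le\beta\le(1+\kappa)\nu .
\]
So $\mu=w\nu$ with $-\kappa\le w\le1$, and $\D_*(\rho,V)=\int(w_++\kappa^{-1}w_-)\,d\nu\le\|\nu\|$.

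\emph{The limsup-inequality.} Let $\overline\D$ be the upper $\Gamma$--limit along a given sequence $\e\to0$. It is lower semicontinuous \cite[Proposition~6.8]{DalMas}. Let $(\rho,V)$ be a classical state for $\mu$. We show $\overline\D(\rho,V)\le\D_*(\rho,V)$ in three steps. Note first that if $\mu^+$ is a bounded function, then $V\ge-C-\G\mu^+$, so $\rho$ is bounded. In this case the classical state is unique, as one sees by testing with the difference of two potentials.

\emph{Step 1.} Let $\mu=f-\sum_iq_i\delta_{a_i}$, where $f\ge0$ is Lipschitz and supported in $K$, $q_i>0$, and the $a_i$ are finitely many interior points of $K$. Fix $\kappa'\in(0,\kappa)$. By \eqref{eq:scaling} there are $\gamma_i$ with $N(\gamma_i)-\|\gamma_i\|=q_i$ and $\|\gamma_i\|\le q_i/\kappa'$. Take $c_\e=f+\sum_i\gamma_i^{a_i,\e^2}$ and apply Theorem~\ref{thm:inversion} with $\Cr+f$ in place of $\Cr$. It shows that a classical state for $\mu$ exists and, by uniqueness, that the states for $c_\e$ converge to it. Now let $\kappa'\uparrow\kappa$.

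\emph{Step 2.} Let $\mu$ be a smooth function supported in $K$. Approximate $\mu^-$ weakly-$*$ by finite sums of Dirac masses in the interior of $K$, with the same total mass. The classical states from Step~1 have uniformly bounded densities, so they are relatively compact in $X$. Every limit point is the classical state for $\mu$. The claim follows from the lower semicontinuity of $\overline\D$.

\emph{Step 3.} Let $\mu$ be arbitrary. We may assume that $0$ is an interior point of $K$. Choose $t_j\uparrow1$ and mollifiers $\eta_j$ with $t_jK+\supp\eta_j\subset K$. Let $\xi\in C_c^\infty(\Omega;[0,1])$ equal one near $K$, and put
\[
 \mu_j=t_j\,\eta_j*\mu^{0,t_j},\qquad \tilde V_j=(1-\xi)V+\xi\,\big(\eta_j*V(\cdot/t_j)\big).
\]
Then $\mu_j$ is smooth and supported in $K$, and $\|\mu_j^\pm\|\le\|\mu^\pm\|$. Away from $K$, the density $\rho^2\le Ce^{\G\mu^+}$ is bounded, and therefore so is $V$. Thus $\tilde V_j\in V_D+H_D$ is bounded.

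Clearly $\tilde V_j\to V$ in $L^2(\Omega)$. By Jensen's inequality, $e^{-\tilde V_j}$ is dominated by $(1-\xi)\rho^2+\xi\,(\eta_j*\rho^2(\cdot/t_j))$, which converges in $L^1(\Omega)$. Hence $e^{-\tilde V_j}\to\rho^2$ in $L^1(\Omega)$. Since $V\in W^{1,1}_{\rm loc}(\Omega)$, it follows that
\[
 -\Delta\tilde V_j=e^{-\tilde V_j}-\Cr-\mu_j+r_j,\qquad r_j\to0\quad\text{in }L^1(\Omega).
\]
Let $(\rho_j,V_j)$ be the classical state for $\mu_j$. Testing the difference of the two equations with approximations of $\operatorname{sign}(V_j-\tilde V_j)$ gives $\|\rho_j^2-e^{-\tilde V_j}\|_{L^1}\le\|r_j\|_{L^1}$. Therefore $(\rho_j,V_j)\to(\rho,V)$ in $X$. We conclude by Step~2 and lower semicontinuity.
\end{proof}

\begin{remark}\label{rem:smooth}
The effect is not caused by admitting measures as controls. By Proposition~\ref{prop:exist} and a diagonal argument, the $c_\e$ in Step~1 may be replaced by smooth functions. So Theorem~\ref{thm:gamma} remains true if only smooth $c\ge0$ are allowed. The profiles $\Cr+c$ are then admissible controls in the sense of \cite{PRST}.
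\end{remark}

\begin{remark}\label{rem:fermi}
The effect does depend on the statistics. Replace $\log$ by an increasing enthalpy $h$ such that $th(t)$ is bounded below and $h(t)\ge t^s$ for large $t$, with $s>1/3$. Fermi--Dirac statistics is an example. Inequality \eqref{eq:P} below then gives $-\Delta P+nh(n)_+/(2P)\le C+c$. So $P\le C+\G c$ as before, and $nh(n)_+/P$ is bounded in $L^1_{\rm loc}$. For every $A\ge1$,
\[
 n\le C(AP)^{1/s}+A^{-1}nh(n)_+/P .
\]
Since $1/s<3$, the densities are locally equi-integrable, and no concentrated part $\beta$ can form.
\end{remark}

\section{Convergence of Minima and Minimizers}\label{sec:min}

Let $S_D=0$. Problem~\ref{prob} is the minimization of $\J_\e=J+\alpha\D_\e$ on $X$. Put $\J_*=J+\alpha\D_*$.

\begin{corollary}\label{cor:min}
The functional $\J_*$ attains its minimum, and $\min\J_\e\to\min\J_*$. Every sequence of minimizers of $\J_\e$, with $\e\to0$, has a subsequence converging in $X$ to a minimizer of $\J_*$.
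\end{corollary}

\begin{proof}
Since $J$ is continuous, $\J_\e$ $\Gamma$--converges to $\J_*$. In particular, $\limsup\min\J_\e\le\inf\J_*<\infty$. So the minimizers have bounded dose, and by Lemma~\ref{lem:compact} a subsequence converges. The liminf-inequality completes the proof.
\end{proof}

\begin{example}
The classical optimum can be worse than the quantum optimum by any factor. Let $V_0$ and $V_d$ be the classical potentials for $\mu=0$ and $\mu=-\mathbf 1_K$, and take $J=\|V-V_d\|_{L^2}^2$. By Kato's inequality and the maximum principle, every classical state with $\mu\ge0$ satisfies $V\le V_0\le V_d$. The optimal classical design is therefore $c=0$, with cost $\|V_d-V_0\|_{L^2}^2>0$ for every $\alpha$. Used in the quantum model, this design has the same cost in the limit. On the other hand, $\lim_{\e\to0}\min\J_\e\le\alpha|K|/\kappa$, which is arbitrarily small for small $\alpha$.
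\end{example}

\section{The Leakage Current}\label{sec:leak}

We now consider a biased device with two contacts. Let $\Gamma_D=\Gamma_0\cup\Gamma_1$ with disjoint closed sets of positive surface measure. Fix $\psi\in C^\infty(\rr^3;[0,1])$ with $\psi=0$ near $\Gamma_0\cup K$ and $\psi=1$ near $\Gamma_1$, and let $S_D=U\psi$ for a voltage $U>0$. The current through $\Gamma_1$ is
\[
 I=\int n\nabla S\cdot\nabla\psi .
\]
Suppose that we want to make $I$ small by implanting donors.

\begin{proposition}
Let $a$ be an interior point of $K$. There are constants $I_*,C,b>0$, independent of $c$ and $Z$, with the following properties.
\begin{enumerate}
\item[(a)] For every bounded $c\ge0$, of any dose, every bounded weak solution of the classical system, with $n=e^{S-V}$, has $I\ge I_*$.
\item[(b)] For $c=Z\delta_a$, $Z>0$, any quantum states satisfy $\limsup_{\e\to0}I_\e\le Ce^{-bZ}$.
\end{enumerate}
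\end{proposition}

\begin{proof}
In both models, $UI=\int n|\nabla S|^2\le U^2\int n|\nabla\psi|^2$ and $0\le S\le U$.

(a) On $\{V>0\}$ we have $-\Delta V\le e^U+\|\Cr\|_\infty$. So $V\le C$ and $n\ge e^{-C}$, independently of $c$. Moreover, $\int|\nabla S|^2$ is at least the Dirichlet integral of the harmonic function with the same boundary conditions, which is positive.

(b) In Theorem~\ref{thm:inversion} we have $V\ge-C+(t_c-1)Z\,\G\delta_a$, with $C$ independent of $Z$. Harnack's inequality, which holds up to $\Gamma_N$ by flattening and reflection, bounds $\G\delta_a$ away from zero on $\Omega\cap\supp\nabla\psi$. On this set $n\le Ce^{-bZ}$, and $n_\e\to n$ in $L^1$.
\end{proof}

As in Remark~\ref{rem:smooth}, the bound in (b) is also achieved by smooth profiles $c_\e$ of dose $Z$.

\section{Conclusions}\label{sec:concl}

With Boltzmann statistics and a dose penalty, the classical design problem is not the limit of the quantum one. The quantum optimizer can build acceptors out of donor clusters, at the exact exchange rate $\kappa$. This does not contradict \cite{PRST}, whose hypotheses exclude concentration, but it shows that some such hypothesis is needed. We regard the effect as a defect of the model, which ignores the Pauli principle, and not as a prediction about real devices. It is relevant to simulations with discrete dopants, and by Remark~\ref{rem:fermi} Fermi--Dirac statistics removes it.

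Two questions are left open. We do not know whether $\kappa=t_c-1$, that is, whether a point is the most efficient cluster. And out of equilibrium we have identified the limit for finitely many clusters, but not the full $\Gamma$--limit.

\appendix

\section{}\label{app:A}

\begin{proof}[Proof of Lemma~\ref{lem:apriori}]
(a) Following \cite{BL85}, consider $P=(1+\e^2\rho^2+V^2)^{1/2}$. It is a convex function of $(\e\rho,V)$ with gradient bounded by one. Kato's inequality, obtained by mollifying $\rho$ and $V$, gives
\begin{equation}\label{eq:P}
\begin{aligned}
 -\Delta P&\le\frac{-n(\log n+V-S)+V(n-\Cr)}P+c\\
 &=\frac{n(S-\log n)-V\Cr}P+c\le C+c .
\end{aligned}
\end{equation}
The point is that the terms $nV$ cancel. Away from $K$ the function $V$ is bounded and in $H^1$. There \eqref{eq:P} also holds against bounded nonnegative $\phi\in H_D$, as one sees by testing the equations with $\phi\rho/P$ and $\phi V/P$.

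Let $w=(P-\G(C+c)-C')_+$, where $C'\ge(1+\rho_D^2+V_D^2)^{1/2}$. This function is nonnegative and subharmonic, hence locally bounded and in $H^1_{\rm loc}(\Omega)$. So $w\in H_D$ is a weak subsolution of the homogeneous mixed problem, and $w=0$. Thus $P\le C+\G c$.

Consequently $y=\log n$ satisfies $-\frac{\e^2}2\Delta y+y\ge S-V\ge-C-\G c$ weakly. Enlarge $C$ so that $C\ge\|\log\rho_D^2\|_\infty$, and take $t>\|y\|_\infty$. The function $\min\{\G c,t\}\in H_D$ is a weak supersolution of the Laplace equation. Put $z=y+C+\min\{\G c,t\}$, and note that $\G c<t$ on $\{z<0\}$. Testing with $z_-$ gives $z\ge0$, which is the lower bound.

(b) By (a), $\int n\,\G1=\int\G n\le C$. Since $\G1>0$ in $\Omega$, this bounds $n$ in $L^1_{\rm loc}(\Omega)$. For small $\delta$ let $\xi=\tau(2\dist(\cdot,\supp c)/\delta-1)$. On the support of $\xi$, $V$ is bounded in terms of $\delta$. So we can choose $C_\delta\ge\sup\rho_D$ such that $\log n+V-S\ge1$ there whenever $\rho>C_\delta$. Testing \eqref{eq:rho} with $\xi^2(\rho-C_\delta)_+$ gives
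\[
 \int\xi^2(\rho-C_\delta)_+^2\le\e^2\int n|\nabla\xi|^2 .
\]
As $\nabla\xi$ is supported in a fixed compact subset of $\Omega$, both claims follow.

(c) Near $\partial\Omega$ we use (a). Elsewhere, $-\e^2\Delta\rho\le(C+|V|)\rho+1$ with $\|V\|_{L^2}\le C$. Rescale a ball of radius $r\sim\e^4$ to unit size. The zeroth order coefficient then has $L^2$-norm at most $Cr^{1/2}\e^{-2}\le C$. The local maximum principle for subsolutions gives $\rho\le C(1+r^{-3/2}\|\rho\|_{L^2})\le C\e^{-6}$.

(d) Let $t\ge t_0:=C_1L$ with $C_1$ large. By (a), $f=\tau(-V/t-1)$ has compact support in $\Omega$. The usual truncation estimate gives $\int|\nabla f|^2\le\|\Delta V\|/t\le C/t$. By (c), $\log n+V-S\le-t/2$ on $\{f>0\}$. So $\mathfrak a[f]\ge0$ implies
\[
 |\{V<-2t\}|\le C\e^2t^{-2}.
\]
We use this for $t\le\e^{-4}$. For larger $t$ we use the bound $Ct^{-5/2}$, which follows from (a). The result is $\int_{\{V<-2t_0\}}V^2\le C\e^2L$.

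Let $\zeta\in C_c^\infty(\Omega;[0,1])$ equal one on $F$, and put $b=B/\e$. Test \eqref{eq:rho} with $\zeta\min\{\rho,b\}$ and integrate the term containing $\nabla\zeta$ by parts:
\begin{align*}
 \e^2\int_{\{\rho<b\}}\zeta|\nabla\rho|^2&\le\e^2\int n|\Delta\zeta|+\int\zeta\rho\min\{\rho,b\}(S-\log n-V)\\
 &\le C(1+t_0)+b\,\|\rho\|_{L^2}\|V\|_{L^2(\{V<-2t_0\})}\le CBL.\qedhere
\end{align*}
\end{proof}

\section{}\label{app:B}

\begin{proof}[Proof of Lemma~\ref{lem:hartree}]
We first minimize over all $u\in\dot H^1(\rr^3)$ with $D(u^2,u^2)+\int Tu^2<\infty$. Split $G=(G-\frac1{4\pi r})_++\min\{G,\frac1{4\pi r}\}$. The first part is in $L^2$ with compact support, and the second is in $\dot H^1$. By the inequalities of Hardy and Cauchy--Schwarz,
\[
 \|G*u^2\|_\infty\le Cr\|\nabla u\|_{L^2}^2+Cr^{-1/2}D(u^2,u^2)^{1/2},
\]
which gives coercivity for small $r$. Along a minimizing sequence, we may assume that $u_j^2$ converges strongly in $L^2_{\rm loc}$ and weakly in $\dot H^{-1}$. By the same splitting, $G*u_j^2$ converges pointwise and boundedly. So a minimizer $u\ge0$ exists, and $(-\e^2\Delta+W+T)u=0$. If $u\ne0$, then $u$ is continuous and positive, so the operator is nonnegative. If $u=0$, this follows from the second variation.

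As in \eqref{eq:P}, $P=(\delta^2+\e^2u^2+W^2)^{1/2}$ satisfies $-\Delta P\le c$ for $\delta>0$. Thus $(P-\delta-G*c)_+$ is subharmonic. It is bounded by $\e u+G*m\in L^6(\rr^3)$, so it vanishes. Hence $|W|\le G*c$. Averaging over large spheres gives $\int m\le2\|c\|$. This proves (b), and shows that $u\in H^1(\rr^3)$.

Suppose that $u$ has the property in (a). Then the energy of any $v\in H^1(\rr^3)$ exceeds that of $u$ by
\[
 \int\big(\e^2|\nabla v|^2+(W+T)v^2\big)+\frac12D(v^2-u^2,v^2-u^2).
\]
This completes the proof of (a).

In (c) we have $u\neq0$, because an attractive Coulomb potential has bound states. Suppose that $\int m\le\|c\|$, and let a bar denote spherical means. By Newton's theorem, $\overline W\le0$ outside a ball. There $v=\exp\overline{\log u}$ satisfies $\Delta v/v\le\overline{\Delta u/u}\le0$. Hence $\overline{u^2}\ge v^2\ge C^{-1}|x|^{-2}$ for large $|x|$, which contradicts $u\in L^2(\rr^3)$.
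\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
We first show that $E(\cdot,T)$ is subadditive. Let $m_1,m_2$ be the Hartree densities for $c_1,c_2$. By Lemma~\ref{lem:hartree}(b), $D(m_1,m_2)$ is at most $2D(c_1,m_2)$ and at most $2D(c_2,m_1)$. Hence it is at most their mean. The trial function $\sqrt{m_1+m_2}$ therefore gives
\begin{equation}\label{eq:subadd}
 E(c_1+c_2,T)\le E(c_1,T)+E(c_2,T).
\end{equation}

We cut along the level sets of $\phi$ and average over the level, as in \cite{FKN}. For $r\in(0,1)$ let $\vartheta_r=\frac\pi2\tau((\phi-r)/\e^2)$ and
\[
 (c',m')=\sin^2\vartheta_r\,(c,m),\qquad(c'',m'')=\cos^2\vartheta_r\,(c,m).
\]
The IMS localization formula and $D(m',m'')\ge0$ give
\begin{gather*}
 E(c,T)\ge E(c',0)+T\int m'+E(c'',T)-R_r,\\
 R_r=\e^2\int m|\nabla\vartheta_r|^2+D(c',m'')+D(c'',m').
\end{gather*}
The minimizer for $E(c',0)$ has mass at most $(1+\kappa)\|c'\|$. Using it as a trial function, we get $E(c',T)\le E(c',0)+T(1+\kappa)\|c'\|$. With \eqref{eq:subadd} this yields
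\begin{equation}\label{eq:cut}
 \int m'\le(1+\kappa)\|c'\|+R_r/T .
\end{equation}

We integrate \eqref{eq:cut} over $r$. We have $\phi-\e^2\le\int_0^1\sin^2\vartheta_r\,dr\le\phi$, so it remains to bound $\int_0^1R_r\,dr$. Note that
\[
 \e^2\int_0^1|\nabla\vartheta_r|^2dr\le C,\qquad\int_0^1\sin^2\vartheta_r(x)\cos^2\vartheta_r(y)\,dr\le C|x-y|+\e^2 .
\]
Hence $\int_0^1R_r\,dr\le C+2\e^2D(c,m)$. Finally, $E(c,T)\le0$ and Hardy's inequality give
\[
 \e^2\|\nabla u\|_{L^2}^2\le D(c,m)\le CM\|u\|_{L^2}\|\nabla u\|_{L^2},
\]
so that $\e^2D(c,m)\le C$.
\end{proof}

\section{}\label{app:C}

The proof of Lemma~\ref{lem:compare} distinguishes three ranges of the density. Where $n$ is of order $\e^{-2}$, the enthalpy is close to the constant $L$, which only repels electrons. Where $n$ is much larger, the electrons are too tightly bound to be affected. Where $n$ is much smaller, the electrons are either equi-integrable or act as a nonnegative screening potential, which we absorb into a weight.

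\begin{proof}[Proof of Lemma~\ref{lem:compare}]
We drop the index $\e$ and write $n_0$ for the a.e.\ limit of $n$. Constants may depend on $T$ and $\zeta$. Let $\zeta_1\in C_c^\infty(\omega;[0,1])$ equal one on an open set $\omega_1\supset\supp\zeta$. With $u$ and $W$ as in Lemma~\ref{lem:hartree}, put $p=W-V$. Then
\begin{equation}\label{eq:p}
 \Delta p=n-m-\Cr\quad\text{in }\omega,\qquad\|p\|_{L^2(\Omega)}+\int n+\int m\le C .
\end{equation}
In particular, $p\in W^{2,q}_{\rm loc}(\omega)$ for all $q<\infty$.

Let $\mathfrak b\ge0$ be the quadratic form of $-\e^2\Delta+W+T$. Then $\mathfrak a-\mathfrak b$ is multiplication by $\log n-p-S-T$. Let $f\in H^1$ have compact support in $\omega$, with $|f|\le1$. We have $\mathfrak a[f\rho]=\e^2\int n|\nabla f|^2$, $\mathfrak b[fu]=\e^2\int m|\nabla f|^2$ and $\mathfrak a[fu]\ge0$. Therefore
\begin{align}
 \mathfrak b[f\rho]+\int f^2n(\log n-p)&\le\e^2\int n|\nabla f|^2+C,\label{eq:I}\\
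 \int f^2m(p-\log n)&\le\e^2\int m|\nabla f|^2+C.\label{eq:II}
\end{align}

\emph{Step 1: high densities.} We claim that
\begin{equation}\label{eq:high}
 \int\zeta^2(m-n)_+(\log n-L)_+\le CL^{3/4}.
\end{equation}
We may assume $u>0$. Add \eqref{eq:I} and \eqref{eq:II} with $f=\zeta_1$. By Lemma~\ref{lem:apriori}(c), $\int\zeta_1^2(m-n)\log n\le CL$. By \eqref{eq:p}, $\int\zeta_1^2(m-n)p\ge\int|\nabla(\zeta_1p)|^2-C$. Since $\mathfrak b[\zeta_1\rho]=\e^2\int m|\nabla(\zeta_1\rho/u)|^2$, we obtain
\begin{equation}\label{eq:energy}
 \int_{\omega_1}|\nabla p|^2+\e^2\int_{\omega_1}n|\nabla\log(\rho/u)|^2\le CL .
\end{equation}

Put $\theta=(1-n/m)_+$ and $\eta=\tau(\e\rho/L^3-1)$. We have $|\nabla\theta|\le2|\nabla\log(\rho/u)|$, and $\e^2n\ge L^6$ on $\{\eta>0\}$. So \eqref{eq:p}, \eqref{eq:energy} and Lemma~\ref{lem:apriori}(d) with $B=2L^3$ give
\[
 |\{\eta>0\}|\le C\e^2,\qquad\int_{\omega_1}\eta^2|\nabla\theta|^2\le CL^{-5},\qquad\int_{\omega_1}|\nabla\eta|^2\le CL^{-2}.
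\]
Testing \eqref{eq:p} with $\zeta^2\eta\theta$, we find
\[
 \int\zeta^2\eta\,m\theta^2\le\|\nabla p\|_{L^2(\omega_1)}\|\nabla(\zeta^2\eta\theta)\|_{L^2}+C\e^2\le CL^{-1/2}.
\]
By Cauchy--Schwarz, $\int\zeta^2\eta(m-n)_+\le CL^{-1/4}$. On $\{\eta=1\}$ we use $\log n\le CL$, and on $\{\eta<1\}$ we use $\log n-L\le\log(4L^6)$. This proves \eqref{eq:high}.

\emph{Step 2: low densities.} Let
\[
 \vartheta=\frac\pi2\,\tau\Big(1+\frac{\log n-L}{\sqrt L}\Big),\qquad\chi=\cos\vartheta,\qquad\tilde\chi=\sin\vartheta .
\]
Thus $\e^2n\le1$ where $\chi\ne0$, and $\log n\ge L-\sqrt L$ where $\tilde\chi\ne0$. Lemma~\ref{lem:apriori}(d) with $B=1$ gives
\begin{equation}\label{eq:theta}
 \e^2\int_{\omega_1}n|\nabla\vartheta|^2\le C .
\end{equation}
Fix $R\ge1$. Testing \eqref{eq:p} with $\zeta_1\tau(p-R)$, and integrating the term containing $\nabla\zeta_1$ by parts, shows that $\int_{\omega_1}|\nabla\tau(p-R)|^2\le C$. Hence $f=\zeta\chi\,(1-\tau(p-R))$ satisfies $\e^2\int n|\nabla f|^2\le C$. As $p\le R+1$ on $\{f\ne0\}$, inequality \eqref{eq:I} yields
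\begin{equation}\label{eq:low}
 \int\zeta^2n_\flat\big((\log n)_++p_-\big)\le C_R,\qquad\text{where }n_\flat=\chi^2n\,\mathbf 1_{\{p\le R\}}.
\end{equation}
So $\zeta^2n_\flat$ is equi-integrable. Since $n_\flat\le n\to n_0$ a.e., we get
\begin{equation}\label{eq:low2}
 \limsup_{\e\to0}\int\zeta^2n_\flat\le\int\zeta^2n_0 .
\end{equation}

\emph{Step 3: the weight.} We regard the remaining low densities as a potential. Let $k=\chi^2n/p$ on $\omega_1\cap\{p>R\}$ and $k=0$ elsewhere, and let $\sigma=\tilde\chi^2n-m$. Then $0\le k\le\e^{-2}$, $\int k\le C/R$, and
\begin{equation}\label{eq:pk}
 \Delta p-kp=\sigma+n_\flat-\Cr\quad\text{in }\omega_1 .
\end{equation}
Let $g$ be the solution of $\Delta g=kg$ in $\rr^3$ with $1-g\in\dot H^1(\rr^3)$. It satisfies
\begin{equation}\label{eq:g}
 0<g\le1,\qquad\int|\nabla g|^2\le\int k\le C/R,\qquad\e|\nabla g|\le Cg .
\end{equation}
The last bound follows from Harnack's inequality and the interior gradient estimate on balls of radius $\e$.

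Put $\varphi=\zeta^2g$. Integration by parts gives
\begin{align*}
 \int\varphi p(\Delta p-kp)&=-\int\varphi\Big(|\nabla p|^2+\frac k2p^2\Big)-4\int g\zeta p\,\nabla p\cdot\nabla\zeta-\frac12\int gp^2\Delta(\zeta^2)\\
 &\le C\int_\Omega p^2 .
\end{align*}
With \eqref{eq:pk} and \eqref{eq:low}, this implies
\[
 \int\varphi\sigma p\le C_R .
\]
Next, add \eqref{eq:I} with $f=\zeta\sqrt g\,\tilde\chi$ and \eqref{eq:II} with $f=\zeta\sqrt g$. By \eqref{eq:theta} and \eqref{eq:g},
\[
 \int\varphi\sigma(\log n-p)\le C .
\]
Finally, $\sigma(L-\log n)\le\sqrt L\,n+(m-n)_+(\log n-L)_+$ pointwise. So by \eqref{eq:high},
\[
 \int\varphi\sigma(L-\log n)\le CL^{3/4}.
\]
We add the last three inequalities and divide by $L$. For fixed $R$, the result is
\begin{equation}\label{eq:sigma}
 \limsup_{\e\to0}\int\varphi\sigma\le0 .
\end{equation}

\emph{Step 4: conclusion.} Test \eqref{eq:pk} with $\varphi$. By \eqref{eq:p}, \eqref{eq:g} and Sobolev's inequality, we have, uniformly in $\e$,
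\begin{align*}
 \int\varphi(\sigma+n_\flat-\Cr)&=\int p\big(g\Delta(\zeta^2)+2\nabla(\zeta^2)\cdot\nabla g\big)\\
 &=\int\zeta^2(n-m-\Cr)+O(R^{-1/2}).
\end{align*}
Likewise $\int(\zeta^2-\varphi)\Cr=O(R^{-1/2})$. Hence
\[
 \int\zeta^2(n-m)\le\int\varphi\sigma+\int\zeta^2n_\flat+CR^{-1/2}.
\]
Recall that $\int\zeta^2n\to\int\zeta^2n_0+\int\zeta^2\,d\beta$. We let $\e\to0$, using \eqref{eq:low2} and \eqref{eq:sigma}, and then let $R\to\infty$.
\end{proof}

\end{document}
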